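# Averaging Can Destroy Superlinear Convergence: The Exact Worst-Case Rate of a Nonmonotone BFGS Trust Region Algorithm with One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Yu proposed a trust region algorithm for equality constrained optimization that tests trial points against an average of past penalty function values. They left its fast local convergence open. We show that, with their BFGS update, superlinear convergence can fail for every averaging weight $\eta\in(0,1)$. Every R-factor in $(0,\eta^{1/3})$ occurs, from an open set of starting points, on a problem with three variables, a strictly convex quadratic objective and two quadratic constraints. The constant is sharp for problems with one degree of freedom. If a run on such a problem converges to a regular minimizer, with bounded matrices and a sufficiently large final penalty parameter, then its accepted iterates have R-factor at most $\eta^{1/3}$. Under these assumptions the monotone algorithm is therefore R-superlinear. If the average is replaced by a maximum with memory $M$, convergence is R-superlinear for $M\le1$ under the same assumptions, and can be sublinear for every $M\ge2$.

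## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are three times continuously differentiable. It has $n-m$ degrees of freedom.

A nonmonotone method compares the merit value of a trial point with a reference value built from earlier iterates. Grippo, Lampariello and Lucidi [2] used a maximum. Zhang and Hager [3] used a weighted average, which Mo, Liu and Yan [4] adapted to trust regions. In constrained optimization such rules can preserve superlinear convergence, because they let full steps through [5].

Yu and Yu [1] combined the average with the projected step of Zhang and Zhu [6] and with Fletcher's penalty function (see also [7]). They implemented the method with a BFGS update based on differences of projected gradients, and they asked how fast local convergence could be obtained.

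The closest earlier results concern reduced Hessian methods. Byrd [8] and Yuan [9] gave examples in which convergence is not one-step Q-superlinear, although it remains two-step Q-superlinear. Nocedal and Overton [10] recognized that the normal component of a step can spoil a secant pair. They proved two-step superlinear convergence when such updates are skipped. Further analyses of update criteria are in [11, 12]. To our knowledge, no earlier result determines how the rate of such a method depends on the weight in a nonmonotone acceptance test.

We determine this dependence for $n-m=1$. The upper bounds concern runs that converge to a regular minimizer with bounded matrices and a sufficiently large final penalty parameter. Rates are counted in accepted steps, and in our examples every step is accepted.

| Reference value | Worst-case local rate |
|---|---|
| Current value, or maximum with $M=1$ | R-superlinear |
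| Average with weight $\eta\in(0,1)$ | R-linear; the supremum of the R-factors is $\eta^{1/3}$ |
| Maximum with $M\ge2$ | Sublinear |

For the weight $\eta=0.75$ used in [1], the supremum is about $0.909$.

Our examples use the effect identified in [10]. We make it recur every third iteration along an attracting orbit, where it produces an uphill step that the nonmonotone test accepts. Wu, Wang and Hu [13] also use a pattern recurring at smaller and smaller scales, to disprove one-step primal superlinear convergence of stabilized SQP.

We now fix the notation. Let $g=\nabla f$, and let $A$ be the matrix whose columns are the constraint gradients. Where $A$ has full column rank, put

$$Z=I-A(A^TA)^{-1}A^T,\qquad \lambda=-(A^TA)^{-1}A^Tg,\qquad P=Zg=g+A\lambda .$$

Fletcher's function is $\psi(x,\sigma)=f(x)+\lambda(x)^Tc(x)+\sigma\|c(x)\|^2$. A subscript $k$ denotes evaluation at $x_k$, and $\psi_k=\psi(x_k,\sigma_k)$.

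The trial step is $d_k=v_k+s_k$. Its normal component is

$$v_k=\alpha_k\bar v_k,\qquad \bar v_k=-A_k(A_k^TA_k)^{-1}c_k,\qquad \alpha_k=\min\{1,\Delta_k/\|\bar v_k\|\}.$$

Its tangential component $s_k$ minimizes $P_k^Ts+\frac12s^TB_ks$ subject to $A_k^Ts=0$ and $\|s\|\le\Delta_k$. With $\delta_k=x_{k+1}-x_k$ and $y_k=P_{k+1}-P_k$, the update in [1, (62)] is

$$B_{k+1}=\begin{cases}B_k+\dfrac{y_ky_k^T}{y_k^T\delta_k}-\dfrac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k},& y_k^T\delta_k>0,\\[2mm] B_k,&\text{otherwise.}\end{cases} \tag{2}$$

For $\eta\in[0,1)$, the averaged reference value is given by $Q_0=1$, $F_0=\psi_0$ and

$$Q_k=\eta Q_{k-1}+1,\qquad F_k=\vartheta_kF_{k-1}+(1-\vartheta_k)\psi_k,\qquad \vartheta_k=1-1/Q_k. \tag{3}$$

Note that $\eta/(1+\eta)\le\vartheta_k\le\eta$ and $\vartheta_k\to\eta$. The choice $\eta=0$ gives the monotone method. For comparison we also consider

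$$F_k=\max\{\psi_{k-i}:0\le i\le\min(k,M)\}. \tag{4}$$

The R-factor of a sequence $z_j\to x^*$ is $\limsup\|z_j-x^*\|^{1/j}$. Convergence is R-superlinear when this factor is zero. We write $a_j\asymp b_j$ when $a_j/b_j$ lies between two positive constants.

Section 2 states the algorithm. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2. Algorithm

Define $\mathrm{Ared}_k=\psi_k-\psi(x_k+d_k,\sigma_k)$ and

$$\begin{aligned}\mathrm{Pred}_k={}&-P_k^Td_k-\tfrac12d_k^TB_kd_k-(\lambda(x_k+d_k)-\lambda_k)^T(c_k+A_k^Td_k)\\&+\sigma_k\big(\|c_k\|^2-\|c_k+A_k^Td_k\|^2\big).\end{aligned}$$

**Algorithm 1** (Yu and Yu [1]).

*Step 0.* Choose $x_0$, a positive definite $B_0$, $\Delta_0>0$, $\sigma_0>0$, $\mu\in(0,1)$ and $0<\chi_1<\chi_2<1\le\chi_3$. Set $k=0$.

*Step 1.* Stop if $\|P_k\|+\|c_k\|=0$. Otherwise compute $d_k$.

*Step 2.* Increase $\sigma_k$, if necessary, to the least value for which

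$$\mathrm{Pred}_k\ge\tfrac12\sigma_k\big(\|c_k\|^2-\|c_k+A_k^Td_k\|^2\big). \tag{5}$$

*Step 3.* If $F_k-\psi(x_k+d_k,\sigma_k)\ge\mu\,\mathrm{Pred}_k$, accept the step and set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$.

*Step 4.* After a rejection choose $\Delta_{k+1}\in[\chi_1\|d_k\|,\chi_2\Delta_k]$. After an acceptance choose $\Delta_{k+1}\in[\Delta_k,\chi_3\Delta_k]$, with $\Delta_{k+1}=\Delta_k$ if $\|d_k\|<\Delta_k$.

*Step 5.* Apply (2), set $\sigma_{k+1}=\sigma_k$, increase $k$, and return to Step 1.

We have corrected evident misprints in the penalty rule and the flow of control in [1], and we read its multiplier term in $\mathrm{Pred}_k$ as a difference of multipliers. We have also given $\lambda$ the sign that makes $\psi$ exact. The main example works with the printed sign too (Remark 10). No theorem of [1] is used below.

All $B_k$ are positive definite, and $\mathrm{Pred}_k>0$. We call a step *full* if the trust region shortens neither component. Whenever $\alpha_k=1$, the multiplier term vanishes and

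$$\mathrm{Pred}_k=-P_k^Td_k-\tfrac12d_k^TB_kd_k+\sigma_k\|c_k\|^2. \tag{6}$$

If $m=n-1$ and $T_k$ is a unit null vector of $A_k^T$, then $s_k$ points along $-P_k$ and

$$\|s_k\|=\min\{\Delta_k,\ \|P_k\|/T_k^TB_kT_k\}. \tag{7}$$

## 3. Local Convergence

Throughout this section we consider an infinite run with rule (3) or (4), under the following conditions.

**Assumptions**

(A1) $m=n-1$ and $x_k\to x^*$, where $x^*$ is a regular minimizer. This means that $c(x^*)=0$, $A(x^*)$ has full column rank, $P(x^*)=0$, and $\beta=T^TWT>0$. Here $T$ is a unit null vector of $A(x^*)^T$, and $W$ is the Hessian of $f+\lambda(x^*)^Tc$ at $x^*$.

(A2) $\|B_k\|\le K$ for all $k$.

(A3) $\sigma_k=\sigma\ge\sigma^*$ for all large $k$. The threshold $\sigma^*$ is fixed in the proofs of Lemmas 2 and 3, and depends only on $f,c,x^*,K,\mu,\chi_1$.

We write $\psi(x)=\psi(x,\sigma)$, $\psi^*=\psi(x^*)$ and $e_k=\|x_k-x^*\|$.

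**Lemma 2.** *Near $x^*$,*

$$\|P(x)\|+\|c(x)\|\asymp\|x-x^*\|,\qquad \psi(x)-\psi^*\asymp\|x-x^*\|^2. \tag{8}$$

*Moreover $F_k\to\psi^*$, and $\psi_{k+1}\le F_{k+1}\le F_k$ for all large $k$.*

*Proof.* Since $P=Z(g+A\lambda(x^*))$, we have $P'(x^*)=Z(x^*)W$. By (A1) the derivative of $(P,c)$ at $x^*$ is injective, which gives the first relation.

With $z=x-x^*$, Taylor's theorem gives

$$\psi(x)-\psi^*=\tfrac12\beta(T^Tz)^2+O(\|z\|\,\|c(x)\|)+\sigma\|c(x)\|^2+o(\|z\|^2), \tag{9}$$

where the remainders do not depend on $\sigma$. Since $\|z\|\asymp|T^Tz|+\|c(x)\|$, the second relation follows if $\sigma^*$ is large enough.

Both rules give $F_k\to\psi^*$, because $\psi_k\to\psi^*$. A late accepted step gives $\psi_{k+1}\le F_k$, and hence $\psi_{k+1}\le F_{k+1}\le F_k$. Such steps exist, since otherwise some $x_k$ would equal $x^*$ and the run would stop. The inequalities then persist through both acceptances and rejections. □

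**Lemma 3.** *There is a constant $C$ such that $\alpha_k=1$ and $e_k\le C\Delta_k$ for all large $k$.*

*Proof.* Call iteration $k$ *poor* if $\mathrm{Ared}_k<\mu\,\mathrm{Pred}_k$. By Lemma 2, every late rejected iteration is poor. We first show that late poor iterations satisfy

$$\|\bar v_k\|\le\tfrac12\chi_1\|d_k\|,\qquad e_k=O(\|d_k\|). \tag{10}$$

For small $e_k$ and $d_k$, Taylor's theorem gives

$$|\mathrm{Ared}_k-\mathrm{Pred}_k|\le K_1\big[1+\sigma(\|c_k\|+\|d_k\|^2)\big]\|d_k\|^2,$$

with $K_1$ independent of $\sigma$. Choose $r>0$ so that this holds, with the bracket at most $2$, when $e_k,\|d_k\|\le r$. If $\|d_k\|>r$, then (10) is immediate for large $k$. Otherwise, by (5),

$$\frac{2K_1}{1-\mu}\|d_k\|^2\ge\mathrm{Pred}_k\ge\tfrac12\sigma\alpha_k^2\|c_k\|^2=\tfrac12\sigma\|A_k^Tv_k\|^2. \tag{11}$$

The vector $v_k$ lies in the range of $A_k$. Thus a large $\sigma^*$ forces $\|v_k\|\le\frac12\chi_1\|d_k\|$. Since $\|d_k\|\le\sqrt2\Delta_k$, this implies $v_k=\bar v_k$ and $\|s_k\|\ge\frac12\|d_k\|$. By (6),
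$$\mathrm{Pred}_k\ge\|P_k\|\|s_k\|-\tfrac12K\|d_k\|^2.$$
Hence (11) gives $\|P_k\|=O(\|d_k\|)$, and (10) follows from (8).

If there are finitely many rejections, the radii are bounded below and eventually $\alpha_k=1$. Otherwise, (10) shows that $\alpha_{k+1}=1$ after every late rejection. After a late accepted step with $\alpha_k=1$, we have $\|\bar v_{k+1}\|=O(\|d_k\|^2)$ and $\Delta_{k+1}\ge\|d_k\|/\sqrt2$, so again $\alpha_{k+1}=1$. This proves the first assertion.

The quotient $\sqrt{\psi_k-\psi^*}/\Delta_k$ does not increase at a late iteration that is not poor. After a poor iteration it is bounded by a constant, because $e_{k+1}=O(\|d_k\|)$ and $\Delta_{k+1}\ge\min\{\chi_1,2^{-1/2}\}\|d_k\|$. The second assertion follows from (8). □

Let $z_j$ be the iterate after $j$ accepted steps. Let $G_j$ and $D_j$ be the values of $F_k-\psi^*$ and $\Delta_k$ at the first iteration with current point $z_j$. For large $j$, the numbers $G_j$ are positive and nonincreasing, they tend to zero, and $\|z_j-x^*\|=O(\sqrt{G_j})$.

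**Lemma 4.** *There is an integer $i_0$ with the following property. Every sequence of indices $j\to\infty$ has a subsequence along which*

$$(z_{j+i}-x^*)/\sqrt{G_j}\to t_iT\qquad(i=1,2,\dots),$$

*where $t_i\ne0$ and $i>i_0$ imply $t_{i+1}=t_{i+2}=0$.*

*Proof.* By a diagonal argument, we may assume that all these vectors converge and that $D_{j+i}/\sqrt{G_j}\to\bar D_i\in[0,\infty]$. Since $\alpha_k=1$, we have $c(z_{j+i})=O(G_j)$ for $i\ge1$. Thus the limits are multiples $t_iT$ of $T$, and the normal steps from these points are $o(\sqrt{G_j})$. Also

$$P(z_{j+i})/\sqrt{G_j}\to\beta t_iT,\qquad |t_i|\le C\bar D_i .$$

We establish two facts.

(a) *If $t_i\ne0$, then $t_{i+1}\ne t_i$.* By (7), (A2) and Lemma 3, the accepted step from $z_{j+i}$ has length at least a fixed multiple of $\|z_{j+i}-x^*\|$.

(b) *If $i\ge2$ and $t_i\ne t_{i-1}$, then*

$$\bar D_i\ge|t_i-t_{i-1}|,\qquad |t_{i+1}|=\max\{|t_i|-\bar D_i,0\}.$$

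*If in addition $t_i\ne0$, then $\bar D_{i+1}\ge\bar D_i$.*

The first inequality holds because acceptance does not reduce the radius. For the step into $z_{j+i}$, the pair $(\delta,y)/\sqrt{G_j}$ tends to $(t_i-t_{i-1})(T,\beta T)$. The update is therefore performed. The secant equation and (A2) show that the new matrix satisfies $BT\to\beta T$. Rejections leave this matrix unchanged.

If $t_i=0$, every trial step from $z_{j+i}$ is then $o(\sqrt{G_j})$, so $t_{i+1}=0$. If $t_i\ne0$, put $\ell=\min\{|t_i|,\bar D_i\}>0$. The first trial step, divided by $\sqrt{G_j}$, tends to $-\ell\,\mathrm{sign}(t_i)T$. By (6) and (9), both $\mathrm{Ared}/G_j$ and $\mathrm{Pred}/G_j$ tend to $\beta\ell(|t_i|-\ell/2)>0$. This step is accepted, which proves (b).

Put $i_0=\lceil C\rceil+2$. If $t_1,\dots,t_{i_0}$ were all nonzero, (a) and (b) would give $|t_{i_0}|\le|t_2|-(i_0-2)\bar D_2\le0$. Hence one of them vanishes.

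Whenever $t_{i-1}=0\ne t_i$, fact (b) gives $\bar D_i\ge|t_i|$ and so $t_{i+1}=0$. Applying (b) at $i+1$ gives $t_{i+2}=0$. Induction from the first zero completes the proof. □

**Theorem 5.** *Assume (A1)–(A3). Under rule (3),*

$$\limsup_{j\to\infty}\|z_j-x^*\|^{1/j}\le\eta^{1/3}.$$

*Under rule (3) with $\eta=0$, or rule (4) with $M\le1$, the accepted iterates converge R-superlinearly.*

*Proof.* Under (3), for large $j$,

$$G_{j+1}\le\min\{G_j,\ \eta G_j+\psi(z_{j+1})-\psi^*\}.$$

Fix $l\ge1$ and put $N=i_0+3l$. Along a subsequence given by Lemma 4, at least $2l$ of $t_1,\dots,t_N$ vanish. Hence $\limsup G_{j+N}/G_j\le\eta^{2l}$ along that subsequence. Every sequence of indices has such a subsequence, so the inequality holds as $j\to\infty$. It follows that

$$\limsup\|z_j-x^*\|^{1/j}\le\limsup G_j^{1/(2j)}\le\eta^{l/(i_0+3l)}.$$

Now let $l\to\infty$.

Rule (4) with $M=0$ is rule (3) with $\eta=0$. For $M=1$ and large $j$, we have $G_j=\max\{\psi(z_j),\psi(z_{j-1})\}-\psi^*$. Two consecutive terms among $t_{i_0+1},\dots,t_{i_0+4}$ vanish. Thus $G_{j+i_0+4}/G_j\to0$, and the R-factor is zero. □

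## 4. Examples of Slow Convergence

Fix $\kappa\in(0,1]$ and define

$$\theta=\frac{\kappa^2}{4},\qquad b=\sqrt{\frac{\kappa\theta(1+\theta)}{1+\kappa}},\qquad a=2-\theta+\kappa\theta^2-b^2,\qquad p=1-\frac{6\kappa^2}{5}.$$

Note that $a<2$. Choose $\nu>b^{-2}$ so large that the solution $\gamma$ of

$$2\gamma(4-a)-a-2-p-(1+2\nu)b^2=-\theta-\frac{4}{5\kappa^3} \tag{12}$$

is positive. For $x=(t,u,w)$, consider

$$f(x)=\tfrac12t^2+\frac{tw}{b}+\tfrac12\gamma u^2+\tfrac12\nu w^2,\qquad c(x)=\begin{pmatrix}u-t^2-(a/b)\,tw\\ w-b\,tu-p\,uw\end{pmatrix}. \tag{13}$$

The objective is positive definite. The origin is therefore the unique global minimizer, and it is regular.

The orbit we construct works as follows. From a point at distance $|h|$ from the origin, two steps reduce the error to order $h^2$ and then to order $|h|^3$. The projected gradients at these two new points nearly coincide, so the update produces a tangential curvature of order $h^2$. The third step then goes back out to distance about $\kappa|h|$.

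Near the origin, the null space of $A^T$ is spanned by $q=(1,q^u,q^w)^T$, where

$$q^u=2t+\tfrac ab(w+tq^w),\qquad q^w=b(u+tq^u)+p(uq^w+wq^u). \tag{14}$$

Thus $P=\varphi q/\|q\|^2$, with

$$\varphi=q^Tg=t+w/b+\gamma uq^u+(t/b+\nu w)q^w. \tag{15}$$

A full step from $x$ to $x^+$ is determined by the linearized constraints

$$\begin{aligned}u^+&=2tt^+-t^2+\tfrac ab(tw^++t^+w-tw),\\ w^+&=b(tu^++t^+u-tu)+p(uw^++u^+w-uw),\end{aligned} \tag{16}$$

together with

$$q^T(x^+-x)=-\|q\|^2\varphi/(q^TBq). \tag{17}$$

Let $h\ne0$, $E=\mathrm{diag}(1,h^{-1},1)$ and $\xi=(\tau,U,\omega,S)$, where $S$ is a symmetric $2\times2$ matrix. We say that a triple $(x_0,x_1,B_1)$ has *coordinates* $(h,\xi)$ if:

- $x_0=(\tau h^3,Uh^6,b\omega h^5)$;
- $x_1$ has first component $h$ and satisfies (16) from $x_0$;
- $B_1=y_0y_0^T/y_0^T\delta_0+R_1$, where $R_1$ is symmetric, $R_1\delta_0=0$, and the lower right $2\times2$ block of $h^{-2}ER_1E$ is $S$.

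For small $h$ the coordinates determine the triple. Define

$$Y=\omega-2\tau-\theta-\frac4{5\kappa^3},\qquad \Gamma=a-2+b^2-Y,\qquad \hat y=(Y,a-2,b)^T,$$

$$\Pi=I-(-1,1,b)^T(1,2,0),\qquad \bar S=\mathrm{diag}(0,S),\qquad H=\hat y\hat y^T/\Gamma+\Pi^T\bar S\Pi .$$

Let $\Sigma=\{\xi:S=0,\ Y=-\theta\}$. On $\Sigma$ we have $\Gamma=\kappa\theta^2>0$ and $H_{11}=1/\kappa$.

**Lemma 6.** *Let $(x_0,x_1,B_1)$ have coordinates $(h,\xi)$, with $h$ small and $\xi$ near a given point of $\Sigma$. Then three full steps from $(x_1,B_1)$ are well defined, and each has $y^T\delta>0$. The triple $(x_3,x_4,B_4)$ has coordinates $(-\varrho h,\Phi)$. The functions $\varrho(h,\xi)$ and $\Phi(h,\xi)$ extend analytically to $h=0$ and are even in $h$. At $h=0$,*

$$\varrho=1/H_{11},\qquad \Phi=\big(-\varrho^{-3},\ a\varrho^{-6},\ -(1-p)\varrho^{-5},\ \Lambda\tilde H\Lambda\big), \tag{18}$$

*where $\Lambda=\mathrm{diag}(\varrho^{-2},-\varrho^{-1})$ and $\tilde H$ is the Schur complement of $H_{11}$ in $H$.*

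*Proof.* In this proof $O(h^i)$ denotes $h^i$ times an analytic function of $(h,\xi)$. This is justified because the linear systems (14) and (16)–(17) have matrices $I+O(h)$, and each other denominator is a power of $h$ times a nonvanishing analytic function. Evenness follows from the symmetry $(t,u,w)\mapsto(-t,u,-w)$.

Write $\mathbf e=(1,0,0)^T$, $B_i=y_{i-1}y_{i-1}^T/y_{i-1}^T\delta_{i-1}+R_i$ and $\hat R_i=h^{-2}ER_iE$. Update (2) is invariant under $(B,y,\delta)\mapsto(EBE,Ey,E^{-1}\delta)$. If $B=zz^T+\epsilon R$ and $z^T\delta\ne0$, differentiation at $\epsilon=0$ gives

$$B-\frac{B\delta\delta^TB}{\delta^TB\delta}=\epsilon\Big(I-\frac{\delta z^T}{z^T\delta}\Big)^TR\Big(I-\frac{\delta z^T}{z^T\delta}\Big)+O(\epsilon^2). \tag{19}$$

*The first step.* From (14)–(16),

$$\begin{gathered}x_1=(h,\ 2\tau h^4+O(h^6),\ O(h^7)),\\ q_0=(1,O(h^3),O(h^6)),\qquad q_1=(1,\ 2h+2ah^3+O(h^5),\ 2bh^2+O(h^4)),\\ \varphi_0=\tau h^3+\omega h^5+O(h^9),\qquad \varphi_1=h+2h^3+O(h^5).\end{gathered}$$

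Put

$$\begin{aligned}N&=\|q_1\|^2=1+4h^2+O(h^4),\\ r&=\varphi_0/\varphi_1=\tau h^2+(\omega-2\tau)h^4+O(h^6),\\ D&=q_1^T\delta_0=h-\tau h^3+4\tau h^5+O(h^7).\end{aligned}$$

Since $q_0^Tq_1=1+O(h^4)$ and $q_0^T\delta_0=D(1+O(h^4))$, we have

$$q_1^Ty_0=\varphi_1(1-r+O(h^6)),\qquad y_0^T\delta_0=D\varphi_1(N^{-1}-r+O(h^6)).$$

The matrix $\hat R_1$ annihilates a vector $\mathbf e+O(h^2)$, and $E^{-1}q_1=\mathbf e+O(h^2)$. Hence $\hat R_1=\bar S+O(h^2)$ and $q_1^TR_1q_1=O(h^6)$. Now (17) gives

$$\begin{aligned}q_1^T\delta_1&=-D\frac{1-Nr}{(1-r)^2}+O(h^7)\\&=-D\big[1+\tau h^2+(\omega-6\tau+\tau^2)h^4\big]+O(h^7)=-h-(\omega-2\tau)h^5+O(h^7).\end{aligned}$$

Thus $q_1^Tx_2=(6\tau-\omega)h^5+O(h^7)$. Solving this together with (16), we obtain

$$\begin{aligned}t_2&=2h^3+\Theta h^5+O(h^7),\qquad \Theta=6\tau-\omega+4a-8+2b^2,\\ u_2&=-h^2+(4-a)h^4+O(h^6),\\ w_2&=-bh^3+b(4-a-2\tau)h^5+O(h^7).\end{aligned} \tag{20}$$

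We have $EB_1E=zz^T+h^2\hat R_1$ with $z=(1,2,0)^T+O(h^2)$, and $E^{-1}\delta_1=-h(\mathbf e+O(h^2))$. By (19), $\hat R_2=\bar S+O(h^2)$.

*The second step.* From (14), (15) and (20),

$$\begin{gathered}q_2=(1,\ (4-a)h^3+O(h^5),\ -bh^2+O(h^4)),\\ \varphi_2=h^3+\Psi h^5+O(h^7),\qquad \Psi=\Theta+2-a-2\tau-\gamma(4-a)+\nu b^2.\end{gathered}$$

Using $\varphi_1/N=h-2h^3+O(h^5)$, we find

$$q_2^Ty_1=-h+3h^3+O(h^5),\qquad y_1^T\delta_1=h^2-3h^4+O(h^6).$$

As before, $q_2^TR_2q_2=O(h^6)$. Therefore $q_2^TB_2q_2=1-3h^2+O(h^4)$ and

$$q_2^T\delta_2=-h^3-(\Psi+3)h^5+O(h^7).$$

Together with (16), this gives

$$\begin{aligned}t_3&=h^3+(\Theta-\Psi-7+a+b^2)h^5+O(h^7),\\ u_3&=ah^6+O(h^8),\qquad w_3=b(1-p)h^5+O(h^7).\end{aligned} \tag{21}$$

Hence $q_3=(1,2h^3+O(h^5),O(h^6))$ and $\varphi_3=t_3+w_3/b+O(h^9)$. The terms of order $h^3$ cancel in $\varphi_3-\varphi_2$. By (12), the coefficient of $h^5$ in this difference is

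$$\Theta-2\Psi-6+a+b^2-p=\omega-2\tau+2\gamma(4-a)-a-2-p-(1+2\nu)b^2=Y.$$

Consequently

$$Ey_2=h^5(\hat y+O(h^2)),\qquad E^{-1}\delta_2=h^3\big((-1,1,b)^T+O(h^2)\big),$$

and $y_2^T\delta_2=h^8(\Gamma+O(h^2))>0$. Again $EB_2E=zz^T+h^2\hat R_2$ with $z=(1,2,0)^T+O(h^2)$. Thus (19) yields

$$h^{-2}EB_3E=H+O(h^2). \tag{22}$$

*The third step.* By (22), $q_3^TB_3q_3=h^2(H_{11}+O(h^2))$. Equations (16) and (17) then give $t_4=-\varrho h$ with $\varrho=1/H_{11}+O(h^2)$. Expressing (21) in powers of $-\varrho h$ gives the first three components of $\Phi$.

Also $y_3^T\delta_3=\varrho^2h^2+O(h^4)>0$, and $E^{-1}\delta_3$ is parallel to $\mathbf e+O(h^2)$. So the lower right block of $h^{-2}ER_4E$ is $\tilde H+O(h^2)$. Changing the scale from $h$ to $-\varrho h$ multiplies it on both sides by $\Lambda$. □

**Lemma 7.** *The map $\Phi(0,\cdot)$ sends all of $\Sigma$ to the point*

$$\xi^*=\big(-\kappa^{-3},\ a\kappa^{-6},\ -\tfrac65\kappa^{-3},\ 0\big)\in\Sigma,$$

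*and $\varrho(0,\cdot)=\kappa$ on $\Sigma$. The Jacobian $J$ of $\Phi(0,\cdot)$ at $\xi^*$ has spectral radius $1/4$.*

*Proof.* If $S=0$, then $H$ has rank one and $\tilde H=0$. The first assertions follow from (18), and $J$ is block triangular.

On $S=0$, the map depends on $(\tau,U,\omega)$ only through $Y$, with $\varrho=\Gamma/Y^2$. The new value of $Y$ is a constant plus $2\varrho^{-3}-(1-p)\varrho^{-5}$. Its derivative with respect to $\varrho$ at $\varrho=\kappa$ is

$$-6\kappa^{-4}+5(1-p)\kappa^{-6}=0. \tag{23}$$

The corresponding diagonal block of $J$ is therefore nilpotent.

By (19) with $\delta=\mathbf e$, the other diagonal block is $S\mapsto(V\Lambda)^TS(V\Lambda)$, where

$$V=I-\begin{pmatrix}1\\ b\end{pmatrix}\Big(2-\frac{a-2}{Y},\ -\frac bY\Big),\qquad Y=-\theta .$$

The definitions of $a$ and $b$ give

$$\det V=-\kappa\theta,\qquad V_{22}=\frac{1-\kappa\theta}{1+\kappa},\qquad V_{11}=\kappa V_{22}.$$

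Thus $V\Lambda$ has trace $0$ and determinant $\theta/\kappa^2=1/4$. Both of its eigenvalues have modulus $1/2$, which proves the claim. □

**Theorem 8.** *Use rule (3) with $0<\kappa<\eta<1$, or rule (4) with $M\ge2$ and $0<\kappa<1$. Let $B_0=I$, and let the scalar parameters of Algorithm 1 be arbitrary. After $f$ and $c$ in (13) are multiplied by suitable positive constants, there is a nonempty open set of starting points for which:*

1. *every step is full and accepted, and $\Delta_k$ and $\sigma_k$ never change;*
2. *the matrices $B_k$ are bounded, and $y_k^T\delta_k>0$ for all $k\ge1$;*
3. *$\|x_{3j+2}\|\asymp\kappa^j$, $\|x_{3j+3}\|\asymp\kappa^{2j}$ and $\|x_{3j+4}\|\asymp\kappa^{3j}$.*

*In particular, the R-factor is exactly $\kappa^{1/3}$.*

*Proof.* It suffices to treat (13) with $B_0=\epsilon I$ and with a penalty parameter $\sigma$ of our choice. Indeed, replace $f$ by $f/\epsilon$ and $c$ by $(\sigma/(\epsilon\sigma_0))^{1/2}c$, and use $I$ and $\sigma_0$. This multiplies $\psi_k$, $F_k$, $\mathrm{Pred}_k$ and $B_k$ by $1/\epsilon$, and it changes no step.

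Fix $\sigma>\gamma/(2(1-\mu))$, at least as large as the threshold $\sigma^*$ for $K=2$. Then $\psi\ge0$ near the origin. We next choose a small $u_0\in(0,\Delta_0)$, then a much smaller $h>0$, and we put $\epsilon=h^6$.

*Entering the cycle.* Let $\omega_0=4/(5\kappa^3)$. We seek points

$$x_0=(h^5\hat t_0,\ u_0,\ h^5\hat w_0),\qquad x_1=(h^5\hat t_1,\ u_1,\ b\omega_0h^5)$$

such that full steps with the matrix $\epsilon I$ lead from $x_0$ to $x_1$, and from $x_1$ to a point $x_2$ with $t_2=h$. The first equation of (16) defines $u_1=O(h^{10})$, and (16) from $x_1$ defines $x_2$. There remain the second equation of (16) from $x_0$ and the two equations

$$\varphi_0=-\epsilon q_0^T\delta_0=O(h^{11}),\qquad \varphi_1=-\epsilon q_1^T\delta_1=-h^7+O(h^{11}).$$

After division by $h^5$, these three equations are analytic in $(h,\hat t_0,\hat w_0,\hat t_1)$. At $h=0$ they are linear, and they reduce to

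$$\hat t_1=-\omega_0,\qquad \hat w_0=-b(1+O(u_0))\hat t_0,\qquad b\omega_0=u_0\big[b(\hat t_1-\hat t_0)+p(b\omega_0-\hat w_0)\big].$$

Since $p<1$, this system is nonsingular for small $u_0>0$, and $\hat t_0=-\omega_0/((1-p)u_0)+O(1)$ as $u_0\to0$. The implicit function theorem supplies the points for small $h$.

For small fixed $u_0$, the quantity $h^{-5}q_1^T\delta_0$ has a positive limit as $h\to0$, because its dominant term is $-\hat t_0$. Therefore

$$y_0^T\delta_0=\varphi_1\,q_1^T\delta_0/\|q_1\|^2+O(h^{16})<0.$$

The first update is skipped, so $B_1=\epsilon I$, as required. The second update is performed, since $y_1^T\delta_1=h^2+O(h^4)$. The triple $(x_1,x_2,B_2)$ has coordinates $h_0=h$ and $\xi_0=(0,0,\omega_0,0)+O(h^2)$, and the point $(0,0,\omega_0,0)$ lies in $\Sigma$.

*The orbit of full steps.* Let $(h_j,\xi_j)$ be the coordinates of $(x_{3j+1},x_{3j+2},B_{3j+2})$. By Lemmas 6 and 7, $\xi_1=\xi^*+O(h^2)$. In a suitable norm, for $\xi_j$ near $\xi^*$ and $h_j$ small,

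$$\|\xi_{j+1}-\xi^*\|\le\tfrac12\|\xi_j-\xi^*\|+O(h_j^2),\qquad \Big|\frac{h_{j+1}}{h_j}\Big|=\kappa+O(\|\xi_j-\xi^*\|+h_j^2).$$

Fix $\kappa<\kappa'<\kappa''<1$, with $\kappa''<\eta$ in the case of rule (3). For small $h$, induction shows that $\xi_j$ stays near $\xi^*$ for $j\ge1$, and that $|h_{j+1}|\le\kappa'|h_j|$ for all $j$. The error terms above are then summable, so $|h_j|\asymp\kappa^j$.

Assertion 3 for this orbit follows from (20) and (21). In each cycle two matrices are $\mathbf e\mathbf e^T+O(h_j)$ and the third is $O(h_j^2)$. Hence $\|B_k\|\le2$. All steps are shorter than $\Delta_0$.

*Acceptance.* It remains to show that Algorithm 1 follows this orbit. As $h\to0$,

$$\psi_0\to(\sigma-\gamma/2)u_0^2,\qquad \mathrm{Pred}_0\to\sigma u_0^2,\qquad \|c_0\|\to u_0,\qquad \psi_1\to0.$$

So (5) holds strictly at iteration $0$, and the step is accepted. At iteration $1$ we have $\mathrm{Pred}_1=\frac12h^8(1+o(1))$, $\|c_1\|^2=O(h^{10})$ and $\psi_2=O(h^2)$, while $F_1$ is bounded away from zero. The same conclusions hold.

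For later iterations, (6) and the expansions in Lemma 6 give the following values, where $\varrho_j=|h_{j+1}/h_j|$.

| $k$ | $\psi_k$ | $\mathrm{Pred}_k$ | $\lVert c_k\rVert^2$ |
|---|---|---|---|
| $3j+2$ | $\frac12h_j^2+O(h_j^4)$ | $\frac12h_j^2+O(h_j^4)$ | $O(h_j^4)$ |
| $3j+3$ | $O(h_j^4)$ | $\sigma h_j^4+O(h_j^6)$ | $h_j^4+O(h_j^6)$ |
| $3j+4$ | $O(h_j^6)$ | $\frac12\varrho_jh_j^4+O(h_j^6)$ | $O(h_j^{10})$ |

In every row (5) holds without an increase of $\sigma$.

Suppose that all earlier steps were accepted, so that $F_{3j+2}\ge\psi_{3j+2}$. Step $3j+2$ is accepted because $\mu<1$. Step $3j+3$ is accepted because $F_{3j+3}$ is at least a fixed positive multiple of $\psi_{3j+2}$. For step $3j+4$, it suffices that

$$F_{3j+4}\ge(\kappa'')^2\psi_{3j+2}, \tag{24}$$

since $\psi_{3j+5}+\mu\,\mathrm{Pred}_{3j+4}\le\frac12(\kappa')^2h_j^2+O(h_j^4)$.

Under rule (4) with $M\ge2$, inequality (24) is immediate. Under rule (3), we have $F_k\ge\vartheta_kF_{k-1}$ and $\vartheta_k\to\eta>\kappa''$. This proves (24) beyond an index that depends only on $\eta$ and $\kappa''$. Before that index, $F_k\ge(\eta/(1+\eta))^k\psi_0$ is bounded away from zero as $h\to0$, so (24) holds there too.

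Finally, keep the problem and $\epsilon$ fixed, and perturb $x_0$. The tests in the first two iterations are strict, and $(h_0,\xi_0)$ depends continuously on $x_0$. The rest of the argument applies uniformly to nearby coordinates. This proves openness. □

**Corollary 9.** *Under rule (3), the supremum of the R-factors of the accepted iterates, over all problems and runs satisfying (A1)–(A3), equals $\eta^{1/3}$.*

*Proof.* Theorem 5 gives the upper bound. For $\eta>0$, the runs on (13) constructed in the proof of Theorem 8 satisfy (A1)–(A3). Let $\kappa\uparrow\eta$. □

**Remark 10.** Theorem 8 covers the parameters used in the experiments of [1]. Keeping the best iterate does not restore fast convergence: by (8) and assertion 3, $\|P_k\|+\|c_k\|\ge\mathrm{const}\cdot\kappa^k$ for every $k$.

The theorem also holds with the opposite sign of $\lambda$, as printed in [1]. That change leaves the full steps and (2) unaltered. It changes $\psi_k$ and $\mathrm{Pred}_k$ by $2|\lambda_k^Tc_k|=O(\|x_k\|\|c_k\|)$, with a constant independent of $\sigma$. At iterations $0$ and $3j+3$ this is $O(\|c_k\|^2)$, and a larger $\sigma$ absorbs it. At the other iterations it is $o(\mathrm{Pred}_k)$. Since $f$ is positive definite, $\psi\ge0$ near the origin still holds for large $\sigma$.

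The maximum rule permits even slower convergence.

**Theorem 11.** *Use rule (4) with $M\ge2$. There is a problem with three variables, a cubic objective and two quadratic constraints, together with $x_0$, $\sigma_0$ and a positive definite $B_0$, such that (A1)–(A3) hold, every step is full and accepted, and*

$$\|x_{3j}-x^*\|\asymp j^{-1/2},\qquad \|x_k-x^*\|\ge\mathrm{const}\cdot k^{-3/2}\qquad(j,k\ge1).$$

*Proof.* Take $\kappa=1$ in (13), and add $\zeta u^3/3$ to $f$. This adds $\zeta u^2q^u$ to $\varphi$. We follow the effect through the proof of Lemma 6.

The values $\varphi_0$ and $\varphi_1$, and hence $x_2$, change by $O(h^9)$. The value $\varphi_2$ changes by $\zeta(4-a)h^7+O(h^9)$, so $t_3$ and $\varphi_3$ change by $-\zeta(4-a)h^7+O(h^9)$. Thus the first component of $h^{-5}Ey_2$ changes by $-2\zeta(4-a)h^2+O(h^4)$. Its other components change by $O(h^4)$, as do $h^{-3}E^{-1}\delta_2$, $\hat R_3$ and $(t_3/h^3,u_3/h^6,w_3/h^5)$. Up to $O(h^4)$, the changes in $\varrho$ and $\Phi$ are therefore those caused by adding $-2\zeta(4-a)h^2$ to $Y$ in (18). In particular, Lemmas 6 and 7 remain valid.

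Let $\xi_\zeta$ solve $(I-J)\xi_\zeta=\partial\Phi/\partial(h^2)$, with the derivative taken at $(0,\xi^*)$. Write $\xi=\xi^*+h^2(\xi_\zeta+\hat\xi)$. For bounded $\hat\xi$, one cycle gives

$$\hat\xi^+=J\hat\xi+O(h^2),\qquad \varrho=1-\big(C_\zeta-\nabla_\xi\varrho\cdot\hat\xi\big)h^2+O(h^4), \tag{25}$$

where $C_\zeta$ is a constant and $\nabla_\xi\varrho$ is taken at $(0,\xi^*)$.

At $\xi^*$ we have $d(\Gamma/Y^2)/dY=-8$. So the cubic term adds $16\zeta(4-a)h^2$ directly to $\varrho$. It also shifts $\xi_\zeta$ along the tangent to the curve
$$\varrho\mapsto(-\varrho^{-3},\,a\varrho^{-6},\,-(1-p)\varrho^{-5},\,0).$$
By (23), both $J$ and $\nabla_\xi\varrho$ annihilate this tangent. Hence $C_\zeta=C_0-16\zeta(4-a)$, and we choose $\zeta$ so that $C_\zeta=2$.

For small $h$, (25) preserves a small ball of values $\hat\xi$, in a suitable norm, on which $|\nabla_\xi\varrho\cdot\hat\xi|\le\frac12$. The $S$ component of $\xi_\zeta$ is zero, because (2) preserves rank one and so $S=0$ is invariant for every $h$. Choose $\hat\xi$ in the ball with a positive definite $S$ component. The matrix of the corresponding triple is then positive definite. Start the algorithm with this matrix at the second point of the triple. We take $\sigma_0$ to be at least the threshold $\sigma^*$ for $K=2$, and we choose it before $h$.

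Along the orbit of full steps, (25) gives $2\le h_{j+1}^{-2}-h_j^{-2}\le6$. Thus $|h_j|\asymp j^{-1/2}$, and the stated estimates follow from (20) and (21). The table in the proof of Theorem 8 still applies, with indices shifted by two. It verifies (5) and the acceptance of the first two steps of each cycle.

For the third step, note that $\psi_{3j}=\frac12h_j^2+h_j^4\Omega(h_j^2,\xi_j)$ with $\Omega$ analytic. Since $\xi_j=\xi^*+O(h_j^2)$,

$$F_{3j+2}-\psi_{3j+3}\ge\psi_{3j}-\psi_{3j+3}=\tfrac12(1-\varrho_j^2)h_j^2+O(h_j^6)\ge h_j^4.$$

This exceeds $\mathrm{Pred}_{3j+2}=\frac12h_j^4+O(h_j^6)$, so the step is accepted. □

## 5. Conclusion

For the algorithm implemented in [1], no general superlinear convergence theorem holds at any positive averaging weight. This remains so for a strictly convex quadratic objective with quadratic constraints, bounded matrices and full steps. With one degree of freedom, and under (A1)–(A3), the worst-case R-factor is exactly $\eta^{1/3}$, whereas the monotone test gives R-superlinear convergence of the accepted iterates. The average thus loses speed against the monotone test, but it excludes the sublinear convergence that the maximum rule allows for $M\ge2$.

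The coefficients of our examples are tuned, and we do not claim that slow convergence occurs on generic problems. The exact worst-case factor for $n-m\ge2$ remains open.
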